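# A SHORT CONVERGENCE PROOF FOR ACCELERATED NASH EQUILIBRIUM LEARNING IN CONVEX TWO-SUBNETWORK ZERO-SUM GAMES WITH BILINEAR COUPLING

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Zeng, Dou and Cui on their accelerated continuous-time algorithm for two-subnetwork zero-sum games with bilinear coupling. The graphs are connected and undirected, the costs are real-valued, convex and possibly nonsmooth, a Nash equilibrium exists, and each agent has its own damping parameter greater than 3. The theorem states that trajectories are bounded, that the duality gap is $O(1/t^2)$, and that the strategies converge if each subnetwork has one strictly convex cost. The proof uses one secant inequality for convex functions and one scalar product. It needs no Lyapunov candidate, no nonsmooth chain rule and no blockwise differentiation. Without strict convexity, the same estimate shows that all cluster points of the strategies are Nash equilibria and that the quadratic consensus errors are $O(1/t^4)$.

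*Keywords:* two-subnetwork zero-sum game, accelerated algorithm, nonsmooth convex function, dilated coordinates

*Classification:* 91A10, 37N40, 93A14

## 1. INTRODUCTION

In a two-subnetwork zero-sum game, two teams of agents have opposite interests in one payoff function, and each team must agree on a strategy through local communication. Distributed algorithms for such games were given in continuous time in [7] and for switching graphs in [10].

Accelerated continuous-time algorithms build on the model of Nesterov's method in [12], which [15] adapted to bilinear saddle point problems. For two-subnetwork games, Zeng, Dou and Cui [16, Theorem 4.2] obtained an $O(1/t^2)$ duality gap with nonsmooth costs and agent-dependent damping. Their proof introduces a Lyapunov function with five parts, differentiates each part, substitutes the optimality conditions, and cancels the cross terms in an appendix.

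Shorter calculations are known for related systems. The works [4, 5] split a saddle point operator into a convex part and a skew-symmetric part. For differentiable costs and a common damping parameter, [8] uses this splitting to prove trajectory convergence, quoting the basic energy estimate from earlier papers. Compact Lyapunov proofs appear in [9], for a mirror-descent version with smooth strictly convex costs, and in [14], for smooth dynamics with Hessian-driven damping. These analyses also start from a proposed energy and differentiate it.

This paper starts instead from the quantity to be bounded, namely $t^2$ times the gap, and compares it with the dilated error $t^2(\mathbf z-\mathbf z^*)$. We take the dilation from [13] and the skew-symmetric form from [4, 5, 8]. There are two contributions.

1. We prove all of [16, Theorem 4.2], including nonsmooth costs and agent-dependent damping. The analysis of the dynamics consists of the secant inequality (9) and the one-line estimate (11).

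2. That estimate does not involve the optimality conditions, so it holds with any reference point. Under the hypotheses of the theorem, and without strict convexity, it identifies the cluster points and improves the quadratic consensus errors from $O(1/t^2)$ to $O(1/t^4)$.

Section 2 lists the textbook facts that we use, and Section 3 recalls the game and the algorithm. Section 4 contains the proof and compares it with earlier ones. Section 5 concludes.

## 2. MATHEMATICAL PRELIMINARY

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $I$ for an identity matrix and $\otimes$ for the Kronecker product. A tuple of vectors is identified with the column obtained by stacking them. For a convex function $h$, the relation $\xi\in\partial h(w)$ means that $h(w')\ge h(w)+\xi^\top(w'-w)$ for all $w'$.

### 2.2. Graph Theory

The Laplacian of a connected undirected graph with positive edge weights is symmetric and positive semi-definite. Its kernel consists of the constant vectors.

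### 2.3. Nonsmooth Analysis

We use two facts about a convex function $h:\mathbb R^d\to\mathbb R$.

- **(F1)** It is Lipschitz continuous on bounded sets [11, Theorem 10.4].
- **(F2)** If $w$ minimizes $h$ over a linear subspace, then some element of $\partial h(w)$ is orthogonal to that subspace [11, Theorem 27.4].

**Definition 2.1.** A *trajectory* of a second-order differential inclusion is a $C^1$ function on $[t_0,\infty)$ whose derivative is absolutely continuous on bounded intervals and which satisfies the inclusion almost everywhere.

## 3. PROBLEM FORMULATION AND DISTRIBUTED ALGORITHM

This section recalls the setting of [16].

### 3.1. Problem Description

Subnetworks $\mathcal G_1$ and $\mathcal G_2$ have $n_1$ and $n_2$ agents and Laplacians $L_1$ and $L_2$. Put $\mathbf L_1=L_1\otimes I_p$ and $\mathbf L_2=L_2\otimes I_q$.

- The **strategies** are $\mathbf x=(x_1,\dots,x_{n_1})$ and $\mathbf y=(y_1,\dots,y_{n_2})$, with $x_i\in\mathbb R^p$ and $y_j\in\mathbb R^q$.
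- The **feasible sets** are $\Omega_1=\{\mathbf x:x_1=\dots=x_{n_1}\}$ and $\Omega_2=\{\mathbf y:y_1=\dots=y_{n_2}\}$.
- The **payoff**, for a given matrix $H\in\mathbb R^{qn_2\times pn_1}$, is

$$U(\mathbf x,\mathbf y)=\tilde f(\mathbf x)+\mathbf y^\top H\mathbf x-\tilde g(\mathbf y),\qquad \tilde f(\mathbf x)=\sum_{i=1}^{n_1}f_i(x_i),\quad \tilde g(\mathbf y)=\sum_{j=1}^{n_2}g_j(y_j).\tag{1}$$

**Definition 3.1.** A *Nash equilibrium* is a pair $(\mathbf x^*,\mathbf y^*)\in\Omega_1\times\Omega_2$ such that $\mathbf x^*$ minimizes $U(\cdot,\mathbf y^*)$ over $\Omega_1$ and $\mathbf y^*$ maximizes $U(\mathbf x^*,\cdot)$ over $\Omega_2$.

**Assumption 3.2.**

1. Both graphs are connected and undirected.
2. All $f_i:\mathbb R^p\to\mathbb R$ and $g_j:\mathbb R^q\to\mathbb R$ are convex.
3. A Nash equilibrium exists.

In [16] the costs are also assumed to be bounded below, which we do not need. The next lemma supplies the multipliers that enter the definition of the duality gap.

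**Lemma 3.3.** Under Assumption 3.2, for every Nash equilibrium $(\mathbf x^*,\mathbf y^*)$ there are $\lambda^*\in\mathbb R^{pn_1}$ and $\mu^*\in\mathbb R^{qn_2}$ such that

$$\begin{aligned}
\mathbf L_1\mathbf x^*&=0,&\qquad a&\triangleq-H^\top\mathbf y^*-\mathbf L_1\lambda^*\in\partial\tilde f(\mathbf x^*),\\
\mathbf L_2\mathbf y^*&=0,& b&\triangleq H\mathbf x^*-\mathbf L_2\mu^*\in\partial\tilde g(\mathbf y^*).
\end{aligned}\tag{2}$$

*Proof.* The point $\mathbf x^*$ minimizes $U(\cdot,\mathbf y^*)$ over $\Omega_1=\ker\mathbf L_1$. By (F2), the set $\partial\tilde f(\mathbf x^*)+H^\top\mathbf y^*$ meets $(\ker\mathbf L_1)^\perp=\operatorname{range}\mathbf L_1$. This is the first line of (2). The same argument for $-U(\mathbf x^*,\cdot)$ gives the second. □

The augmented Lagrangian of the game is

$$S(\mathbf x,\mu,\mathbf y,\lambda)=U(\mathbf x,\mathbf y)+\lambda^\top\mathbf L_1\mathbf x-\mu^\top\mathbf L_2\mathbf y+\tfrac12\mathbf x^\top\mathbf L_1\mathbf x-\tfrac12\mathbf y^\top\mathbf L_2\mathbf y.\tag{3}$$

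### 3.2. Distributed Algorithm

The agents choose parameters $\alpha_{1,i}>3$ and $\alpha_{2,j}>3$. Put $\mathbf D_1=\operatorname{diag}(\alpha_{1,i})\otimes I_p$ and $\mathbf D_2=\operatorname{diag}(\alpha_{2,j})\otimes I_q$. For $t\ge t_0>0$, the algorithm [16, (8)] reads

$$\begin{aligned}
\ddot{\mathbf x}&\in-\tfrac1t\mathbf D_1\dot{\mathbf x}-\partial\tilde f(\mathbf x)-\mathbf L_1\mathbf x-H^\top(\mathbf y+\tfrac t2\dot{\mathbf y})-\mathbf L_1(\lambda+\tfrac t2\dot\lambda),\\
\ddot\mu&=-\tfrac1t\mathbf D_2\dot\mu+\mathbf L_2(\mathbf y+\tfrac t2\dot{\mathbf y}),\\
\ddot{\mathbf y}&\in-\tfrac1t\mathbf D_2\dot{\mathbf y}-\partial\tilde g(\mathbf y)-\mathbf L_2\mathbf y+H(\mathbf x+\tfrac t2\dot{\mathbf x})-\mathbf L_2(\mu+\tfrac t2\dot\mu),\\
\ddot\lambda&=-\tfrac1t\mathbf D_1\dot\lambda+\mathbf L_1(\mathbf x+\tfrac t2\dot{\mathbf x}).
\end{aligned}\tag{4}$$

Its equilibria, that is, its constant trajectories, are exactly the solutions of (2).

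Let $\mathbf z=(\mathbf x,\mu,\mathbf y,\lambda)$ and $\mathbf D=\operatorname{diag}(\mathbf D_1,\mathbf D_2,\mathbf D_2,\mathbf D_1)$, and set

$$\Phi(\mathbf z)=\tilde f(\mathbf x)+\tilde g(\mathbf y)+\tfrac12\mathbf x^\top\mathbf L_1\mathbf x+\tfrac12\mathbf y^\top\mathbf L_2\mathbf y,\qquad
K=\begin{bmatrix}0&0&H^\top&\mathbf L_1\\0&0&-\mathbf L_2&0\\-H&\mathbf L_2&0&0\\-\mathbf L_1&0&0&0\end{bmatrix}.$$

Stacking the four lines of (4) gives

$$\ddot{\mathbf z}+\tfrac1t\mathbf D\dot{\mathbf z}+K(\mathbf z+\tfrac t2\dot{\mathbf z})+\partial\Phi(\mathbf z)\ni0.\tag{5}$$

Here $\Phi$ is convex, $K^\top=-K$, and $B\triangleq\mathbf D-3I$ is diagonal and positive definite.

## 4. MAIN RESULT

### 4.1. Duality Gap

For any reference point $c=(\mathbf x',\mu',\mathbf y',\lambda')$, definition (3) gives

$$G_c(\mathbf z)\triangleq S(\mathbf x,\mu,\mathbf y',\lambda')-S(\mathbf x',\mu',\mathbf y,\lambda)=\Phi(\mathbf z)-\Phi(c)+\mathbf z^\top Kc.\tag{6}$$

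Thus $G_c$ is convex, $\partial G_c=\partial\Phi+Kc$, and $G_c(c)=c^\top Kc=0$.

The *duality gap* of [16] is $G=G_{\mathbf z^*}$, where $\mathbf z^*=(\mathbf x^*,\mu^*,\mathbf y^*,\lambda^*)$ is any equilibrium of (4). One exists by Lemma 3.3. By (2), $Kz^*$ has blocks $(-a,0,-b,0)$. Since $\mathbf z^\top K\mathbf z^*=(\mathbf z-\mathbf z^*)^\top K\mathbf z^*$, formula (6) becomes

$$\begin{aligned}
G(\mathbf x,\mathbf y)={}&\sum_i\big[f_i(x_i)-f_i(x_i^*)-a_i^\top(x_i-x_i^*)\big]+\tfrac12\mathbf x^\top\mathbf L_1\mathbf x\\
&+\sum_j\big[g_j(y_j)-g_j(y_j^*)-b_j^\top(y_j-y_j^*)\big]+\tfrac12\mathbf y^\top\mathbf L_2\mathbf y.
\end{aligned}\tag{7}$$

Every summand is nonnegative, because the blocks of $a$ and $b$ satisfy $a_i\in\partial f_i(x_i^*)$ and $b_j\in\partial g_j(y_j^*)$.

### 4.2. Convergence of Algorithm

The following lemma moves the weight $t^2$ from a convex function to its argument.

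**Lemma 4.1.** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex with $\varphi(0)=0$, and let $u:[t_0,\infty)\to\mathbb R^d$, where $t_0>0$. At any $t>t_0$ where $u$ and $\varphi\circ u$ are differentiable,

$$\frac{\mathrm d}{\mathrm dt}\big[t^2\varphi(u)\big]\le\xi^\top\frac{\mathrm d}{\mathrm dt}\big[t^2u\big]\qquad\text{for all }\xi\in\partial\varphi(u(t)).\tag{8}$$

*Proof.* Let $t_0\le s<t$. Convexity and $\varphi(0)=0$ give the first inequality below, and the definition of a subgradient gives the second:

$$t^2\varphi(u(t))-s^2\varphi(u(s))\le t^2\Big[\varphi(u(t))-\varphi\big(\tfrac{s^2}{t^2}u(s)\big)\Big]\le\xi^\top\big[t^2u(t)-s^2u(s)\big].\tag{9}$$

Divide by $t-s$ and let $s\uparrow t$. □

**Theorem 4.2.** (Zeng, Dou and Cui [16]) Under Assumption 3.2, every trajectory $\mathbf z(t)$ of algorithm (4), with all $\alpha_{1,i},\alpha_{2,j}>3$, has the following properties.

(i) The pair $(\mathbf z(t),t\dot{\mathbf z}(t))$ is bounded on $[t_0,\infty)$.

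(ii) Each of $G(\mathbf x(t),\mathbf y(t))$, $\mathbf x(t)^\top\mathbf L_1\mathbf x(t)$ and $\mathbf y(t)^\top\mathbf L_2\mathbf y(t)$ is $O(1/t^2)$.

(iii) If at least one $f_i$ and at least one $g_j$ are strictly convex, then the Nash equilibrium is unique and $(\mathbf x(t),\mathbf y(t))$ converges to it.

*Proof.* Fix any point $c$, and put $u=\mathbf z-c$ and $v=2u+t\dot u$. Then $\frac{\mathrm d}{\mathrm dt}[t^2u]=tv$ and $\dot v=3\dot u+t\ddot u$. Multiplied by $t$, inclusion (5) says that for almost every $t$,

$$t\xi=-\dot v-B\dot u-\tfrac t2Kv\qquad\text{for some }\xi\in\partial\Phi(\mathbf z)+Kc=\partial G_c(\mathbf z).\tag{10}$$

By (F1), $G_c(\mathbf z(t))$ is locally Lipschitz in $t$, so Lemma 4.1 applies almost everywhere with $\varphi=G_c(c+\cdot)$. Since $v^\top Kv=0$ and $\dot u^\top B\dot u\ge0$,

$$\frac{\mathrm d}{\mathrm dt}\big[t^2G_c(\mathbf z)\big]\le t\,\xi^\top v=-v^\top\dot v-(2u+t\dot u)^\top B\dot u\le-\frac{\mathrm d}{\mathrm dt}\Big[\tfrac12\|v\|^2+u^\top Bu\Big].\tag{11}$$

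Both bracketed functions are absolutely continuous on bounded intervals. Integration gives

$$t^2G_c(\mathbf z)+\tfrac12\|v\|^2+u^\top Bu\le m(c)\qquad\text{for all }t\ge t_0,\tag{12}$$

where $m(c)$ is the value of the left side at $t_0$. Now take $c=\mathbf z^*$. By (7), all three terms on the left are then nonnegative.

(i) Since $B$ is positive definite, (12) bounds $u$ and $v$. Hence it bounds $\mathbf z=\mathbf z^*+u$ and $t\dot{\mathbf z}=v-2u$.

(ii) By (7) and (12), $\;0\le\frac12\mathbf x^\top\mathbf L_1\mathbf x+\frac12\mathbf y^\top\mathbf L_2\mathbf y\le G(\mathbf x,\mathbf y)\le m(\mathbf z^*)/t^2$.

(iii) Take any Nash equilibrium $(\mathbf x^*,\mathbf y^*)$ and extend it to $\mathbf z^*$ by Lemma 3.3. By (ii) and continuity, every summand of (7) vanishes at any cluster point $(\bar{\mathbf x},\bar{\mathbf y})$ of the strategies as $t\to\infty$. The summand of a strictly convex $f_i$ has the unique minimizer $x_i^*$, so $\bar x_i=x_i^*$ for that $i$. Also $\bar{\mathbf x}^\top\mathbf L_1\bar{\mathbf x}=0$, so all blocks of $\bar{\mathbf x}$ agree, and $\bar{\mathbf x}=\mathbf x^*$. Likewise $\bar{\mathbf y}=\mathbf y^*$. Being bounded, $(\mathbf x(t),\mathbf y(t))$ converges to $(\mathbf x^*,\mathbf y^*)$. This Nash equilibrium was arbitrary, so it is the only one. □

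**Remark 4.3.** The proof explains the gain $t/2$ in (4). With this gain, the coupling term in (10) is $K$ applied to a multiple of $\frac{\mathrm d}{\mathrm dt}[t^2u]$. It is therefore orthogonal to the vector against which Lemma 4.1 tests the subgradient.

Other choices of $c$ in (12) give two further conclusions.

**Corollary 4.4.** Under Assumption 3.2, every trajectory of algorithm (4), with all $\alpha_{1,i},\alpha_{2,j}>3$, also has the following properties.

(i) Every cluster point of $(\mathbf x(t),\mathbf y(t))$ as $t\to\infty$ is a Nash equilibrium.

(ii) $\|\mathbf L_1\mathbf x\|+\|\mathbf L_2\mathbf y\|=O(1/t^2)$ and $\mathbf x^\top\mathbf L_1\mathbf x+\mathbf y^\top\mathbf L_2\mathbf y=O(1/t^4)$.

*Proof.* (i) By Theorem 4.2 (i) and (ii), a cluster point $(\bar{\mathbf x},\bar{\mathbf y})$ extends to a cluster point $\bar{\mathbf z}$ of $\mathbf z(t)$ and lies in $\Omega_1\times\Omega_2$. Take $c=(\mathbf x',0,\mathbf y',0)$ with $(\mathbf x',\mathbf y')\in\Omega_1\times\Omega_2$. By (12), $G_c(\mathbf z(t))\le m(c)/t^2$, and therefore

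$$U(\bar{\mathbf x},\mathbf y')-U(\mathbf x',\bar{\mathbf y})=G_c(\bar{\mathbf z})\le0.$$

The choices $\mathbf y'=\bar{\mathbf y}$ and $\mathbf x'=\bar{\mathbf x}$, made in turn, give the two conditions of Definition 3.1.

(ii) Take $c=(\mathbf x^*,\mu^*+e_2,\mathbf y^*,\lambda^*+e_1)$ with $\|e_1\|,\|e_2\|\le1$. The continuous function $m$ has a maximum $M$ on this compact set of points. By (3), (6) and (12),

$$G(\mathbf x,\mathbf y)+e_1^\top\mathbf L_1\mathbf x+e_2^\top\mathbf L_2\mathbf y=G_c(\mathbf z)\le M/t^2.$$

Since $G\ge0$, maximizing over $e_1$ and $e_2$ proves the first claim. The second follows from $w^\top\mathbf L_kw=(\mathbf L_kw)^\top\mathbf L_k^{+}(\mathbf L_kw)$, where $\mathbf L_k^+$ is the pseudoinverse of $\mathbf L_k$. □

### 4.3. Comparison with Existing Results

For $c=\mathbf z^*$, the left side of (12) is twice the Lyapunov function of [16], so the constant in the gap estimate is unchanged. Energies of this form go back to [1, 12]. The simplification lies in the derivation: displays (9)–(11) replace the construction of the five-part function and the appendix calculation [16, (14)–(28)].

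Part of this saving comes from the known skew-symmetric form (5). Even in stacked variables, however, the Lyapunov method used in [9, 14, 16] takes four further steps:

1. propose an energy;
2. differentiate the weighted gap by the product and chain rules, which in [16] requires a chain rule for nonsmooth functions;
3. cancel the resulting term $t^2\xi^\top\dot u$ against a term from the derivative of the kinetic part;
4. show by convexity that the remainder is nonpositive.

Here the secant inequality (9) replaces steps 2–4. Step 1 disappears, because the energy is read off from (11). The subgradient enters once, and smooth and nonsmooth costs are treated identically.

The results of [8, 9, 14] do not contain Theorem 4.2, since they require differentiable costs and a common damping parameter. In their own settings they prove statements not considered here, such as convergence of the whole trajectory without strict convexity in [8].

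**Remark 4.5.** For differentiable functions, Lemma 4.1 is implicit in the dilated-coordinate conservation laws of [13], an approach applied to distributed primal-dual flows in [3]. The anytime online-to-batch inequality of [6] is a discrete relative. The first inequality in (9) is the classical monotonicity of the perspective of a convex function. What we add is the use of the secant form (9) on the nonsmooth game dynamics.

**Remark 4.6.** Varying the multiplier over a ball, as in Corollary 4.4 (ii), is the device used in [2] for smooth linearly constrained minimization. For differentiable costs, a common damping parameter and a range of gains, the analogue of Corollary 4.4 (i) is [8, Lemma 3.2]. It is proved there through convergence of the gradients and an auxiliary differential equation.

## 5. CONCLUSION

This paper has derived the convergence theorem of [16] from a secant inequality for convex functions and the skew-symmetry of the coupling. The argument covers real-valued nonsmooth convex costs and agent-dependent damping greater than 3, on connected undirected graphs, whenever a Nash equilibrium exists. Under the same hypotheses, it shows that cluster points of the strategies are Nash equilibria and that the quadratic consensus errors are $O(1/t^4)$. Convergence of the whole trajectory for nonsmooth games with several Nash equilibria is not addressed here.
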